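\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\def\cK{{\mathcal K}}
\def\la{\lambda}
\def\ep{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Excursion Probabilities of Locally Isotropic Gaussian Random Fields on
Rectifiable and Fractal Subsets of Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
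Let $X$ be a centered, unit-variance Gaussian field on a compact subset $D$ of an
$N$-dimensional Riemannian manifold $M$. Its covariance is assumed to be less than one off the
diagonal and to satisfy $1-C(p,q)\sim c\,d_M^\alpha(p,q)$ near it, where $0<\alpha\le2$. We study
$\P\{\sup_D X\ge u\}$, as $u\to\infty$, when $D$ is not smooth. (i) Suppose that the volume which
$D$ carries on $k$-dimensional $C^1$ submanifolds is positive and finite. Then Pickands'
approximation holds with this volume if and only if $D$ is $k$-rectifiable and its Minkowski
content equals its Hausdorff measure. (ii) On a non-lattice self-conformal set of positive and
finite $s$-dimensional Hausdorff measure, with overlaps allowed, the probability is asymptotic to
a constant times $u^{2s/\alpha}$ times the normal tail. For lattice self-similar sets of such
measure, the constant becomes a periodic function of $\log u$. (iii) For $0<s<N$, a positive and
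finite $s$-dimensional Minkowski content determines the asymptotics when $\alpha=2$. For every
$\alpha<2$ this fails, already in $\R^N$.
\end{abstract}

\section{Introduction}

Consider a centered, unit-variance Gaussian field $X$ on an $N$-dimensional Riemannian manifold
$M$ whose covariance satisfies $1-C(p,q)\sim c\,d_M^\alpha(p,q)$ as $d_M(p,q)\to0$, and
$C(p,q)<1$ for $p\ne q$. Cheng \cite[Theorem 3.4 and Corollary 3.5]{Cheng} proved that, for a
smooth compact $k$-dimensional submanifold $D$,
\begin{equation}\label{Eq:Pickands}
\P\Big\{\sup_{p\in D}X(p)\ge u\Big\}
=\Vol_k(D)\,c^{k/\alpha}H_{\alpha,k}\,u^{2k/\alpha}\Psi(u)(1+o(1)),\qquad u\to\infty.
\end{equation}
Here $\Vol_k(D)$ is the volume of $D$, $H_{\alpha,k}$ is Pickands' constant and $\Psi$ is the
standard normal tail. Earlier versions concern Euclidean space and its submanifolds
\cite{Pickands,Piterbarg96,MP,ChanLai} and the sphere \cite{ChengXiao}. Later, Qiao \cite{Qiao}
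treated manifolds of positive reach, and Piterbarg \cite{Piterbarg21} treated fields whose variance
is maximal on a smooth submanifold. Both also allow different exponents in different directions,
which we do not.

In all of these results the parameter set is a manifold or a regular piece of one. Less is known
about other sets. Aza\"is and Wschebor \cite{AW} used the Rice formula to find the asymptotics for
smooth stationary fields on fractal sets in terms of the Minkowski content. For the
Ornstein--Uhlenbeck process, Khoshnevisan, Levin and M\'endez-Hern\'andez \cite{KLM} determined
the probability on any compact set up to constant factors. We know of no exact asymptotics for
$\alpha<2$ on a set of non-integer dimension, and of no description of the sets on which
\eqref{Eq:Pickands} is true.

Our first result is such a description. For any compact $D$, let $\Vol_k(D)$ be the supremum of
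the volumes of the compact subsets of $D$ that lie on $k$-dimensional $C^1$ submanifolds. When
this number is positive and finite, \eqref{Eq:Pickands} holds if and only if $D$ is
$k$-rectifiable and its Minkowski content equals its Hausdorff measure (Theorem \ref{Thm:rect}).
The criterion involves neither $\alpha$ nor the field. It is met by every compact set when $k=N$,
by every connected compact set of finite length when $k=1$, and by finite unions of compact
Lipschitz submanifolds of dimension $k$. It can be destroyed by adding a countable set to a segment.

We then turn to fractal sets. Suppose that $D$ has positive and finite $s$-dimensional Hausdorff
measure and that its small pieces reappear, almost undistorted, at all places and all small
scales. Theorem \ref{Thm:fractal} shows that \eqref{Eq:Pickands} persists with $s$ in place of $k$,
Hausdorff measure in place of volume, and a new constant. This covers non-lattice self-conformal
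sets of such measure without any separation condition. For lattice self-similar sets a
log-periodic factor appears. One might hope to express the constant through the Minkowski content,
as in \cite{AW}. Theorem \ref{Thm:Mink} shows that, for each $0<s<N$, this is possible in general
only when $\alpha=2$. For $\alpha<2$, two sets can have tubes of the same volume at every radius
and yet inequivalent excursion probabilities, and a set with a Minkowski content need not have an
asymptotic constant at all.

The proofs replace the probability by the expected supremum of an exponentiated field. This is
the Wills functional, for which we use inequalities from \cite{Vitale,Mourtada}; see \cite{DH} for
comparison inequalities in connection with Pickands constants. Several other ideas are borrowed.
Our estimates for pairs of cells are a form of Pickands' double sum method. Rectifiability together
with equality of Minkowski content and Hausdorff measure is a known sufficient condition in packing
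and energy problems \cite{BHS,HSV}, and our proof of sufficiency follows the approximation scheme
used there. The lattice/non-lattice alternative is familiar from packing numbers and tube volumes
\cite{Lalley,Gatzouras}, where it comes from renewal theory under the open set condition. To allow
overlaps we use instead a quasi-tiling argument in the manner of Ornstein and Weiss \cite{OW}.

\section{Locally Isotropic Gaussian Random Fields on Compact Sets}

\subsection{Preliminaries on Subsets of Riemannian Manifolds}

Let $M$ be a connected smooth $N$-dimensional manifold without boundary. The Riemannian metric $g$
is only required to be continuous. Write $d=d_M$ for the distance, $\Vol$ for the volume and
$B(p,r)$ for closed balls, and put $A^r=\{x\in M:d(x,A)\le r\}$, with $\emptyset^r=\emptyset$. A set is
\emph{$r$-separated} if its points are at mutual distances greater than $r$. Let $n(A,r)$ be the
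largest cardinality of an $r$-separated subset of $A$. The balls of radius $r$ around a maximal
$r$-separated subset cover $A$.

Put $\omega_s=\pi^{s/2}/\Gamma(1+s/2)$ and $\gamma_s=2^{-s}\omega_s$. Let $\cH^s_t(A)$ be the
infimum of $\sum_i\gamma_s(\diam U_i)^s$ over countable covers of $A$ by sets of diameter at most
$t$. The Hausdorff measure and, when the limit exists, the Minkowski content are
\[
\cH^s(A)=\lim_{t\to0}\cH^s_t(A),\qquad
\cM^s(A)=\lim_{r\to0}\frac{\Vol(A^r)}{\omega_{N-s}\,r^{N-s}}.
\]

Throughout, $D\subset M$ is nonempty and compact, and $\kappa$ is a positive finite constant which
may change from line to line. A $C^1$ chart whose differential at $p$ is an isometry has
bi-Lipschitz constant close to $1$ near $p$. By composing the charts of a finite atlas with affine
maps, we obtain $\rho_0>0$, with $D^{\rho_0}$ compact, and charts $\varphi_p$ defined on
$B(p,\rho_0)$, $p\in D$, such that $\varphi_p(p)=0$ and the bi-Lipschitz constant of $\varphi_p$
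on $B(p,r)$ tends to $1$ as $r\to0$, uniformly in $p$. In Euclidean space we take
$\varphi_p(x)=x-p$. It follows that $\kappa^{-1}r^N\le\Vol(B(p,r))\le\kappa r^N$ for $p\in D$ and
small $r$, and that
\begin{equation}\label{Eq:doubling}
n(D\cap B(p,Rr),r)\le\kappa R^N,\qquad p\in D,\ r>0,\ R\ge1.
\end{equation}

\subsection{The Pickands Functional of a Set}

Let $X=\{X(p),p\in D\}$ be a centered, unit-variance Gaussian field with covariance $C$. We impose
two conditions.
\begin{itemize}
\item[({\bf H}1).] There are $c>0$ and $\alpha\in(0,2]$ such that
$C(p,q)=1-c\,d^\alpha(p,q)(1+o(1))$ as $d(p,q)\to0$, uniformly in $p,q\in D$.
\item[({\bf H}2).] $C(p,q)<1$ for distinct $p,q\in D$.
\end{itemize}
Condition ({\bf H}2) is implicit in \cite{Cheng}. It cannot be dropped from \eqref{Eq:Pickands}, as
a field on the sphere with $X(p)=X(-p)$ shows. We take a continuous version of $X$ and always link
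the level $u$ to the scale
\[
\la=\la(u)=(cu^2)^{1/\alpha}.
\]
By compactness, the two conditions give
\begin{equation}\label{Eq:increments}
\kappa^{-1}(\la d(p,q))^\alpha\le u^2(1-C(p,q))\le\kappa(\la d(p,q))^\alpha,\qquad p,q\in D.
\end{equation}

For a centered, separable, almost surely bounded Gaussian process $Y$, set
$\mathcal W(Y)=\E\sup_t\exp(Y_t-\frac12\Var Y_t)$. We need two known facts:
\begin{gather}
\mathcal W(Y)\le\exp\big(\E\sup_tY_t\big),\label{Eq:Vitale}\\
\E(Y_t-Y_{t'})^2\le\E(\tilde Y_t-\tilde Y_{t'})^2\ \text{ for all }t,t'
\quad\Longrightarrow\quad\mathcal W(Y)\le\mathcal W(\tilde Y).\label{Eq:comparison}
\end{gather}
The first is in \cite{Vitale}. The second is \cite[Theorem 4.1]{Mourtada} for finite index sets,
and follows in general by monotone convergence.

Let $Z$ be the continuous Gaussian field on $\R^N$ with mean $-\|t\|^\alpha$ and covariance
$\|t\|^\alpha+\|t'\|^\alpha-\|t-t'\|^\alpha$. For bounded $A\subset\R^N$ put
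\[
H(A)=\E\sup_{t\in A}e^{Z(t)},\qquad H(\emptyset)=0.
\]
Pickands' constant is $H_{\alpha,k}=\lim_{R\to\infty}R^{-k}H([0,R]^k)\in(0,\infty)$, where $\R^k$ is
viewed as a subspace of $\R^N$. By \eqref{Eq:comparison}, $H$ is invariant under isometries. By
continuity of $Z$ and dominated convergence, $H$ is uniformly continuous for the Hausdorff distance
on the nonempty subsets of any fixed ball.

It is convenient to handle several set functions at once. For each $\la\ge1$, let $\nu$ be a measure
and let $f_p$, $p\in D$, be nonnegative measurable functions depending pointwise continuously on
$p$. Both may depend on $\la$. For $A\subset D$ put
\[
f_A=\sup_{p\in A}f_p,\qquad f_\emptyset=0,\qquad W_\la(A)=\int f_A\,d\nu .
\]
Then $W_\la$ is monotone and subadditive. We call the family $W$ \emph{admissible} if the following hold.
\begin{itemize}
\item[({\bf W}1).] There is $\kappa_0>0$ such that, for $p,p'\in D$, $A\subset D\cap B(p,2/\la)$ and
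$A'\subset D\cap B(p',2/\la)$,
\[
\int\min(f_A,f_{A'})\,d\nu\le\kappa_0\exp\{-(\la d(p,p'))^\alpha/\kappa_0\}.
\]
\item[({\bf W}2).] For every $R$, $W_\la(A)-H(\la\varphi_p(A))\to0$ as $\la\to\infty$, uniformly in
$p\in D$ and $A\subset D\cap B(p,R/\la)$.
\end{itemize}

\begin{lemma}\label{Lem:examples}
The following families are admissible:
\begin{itemize}
\item[(a)] $W^X_\la(A)=\E\sup_{p\in A}e^{uX(p)-u^2/2}$, if $X$ satisfies $({\bf H}1)$ and $({\bf H}2)$;
\item[(b)] $H(\la A)$, if $M$ is the Euclidean space $\R^N$;
\item[(c)] $\pi^{-N/2}\la^N\int_{D^{\rho_0}}e^{-\la^2d^2(x,A)}\Vol(dx)$, if $\alpha=2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Y(x,y)=u(X(x)+X(y))/2$ on $A\times A'$. Then
\[
\min(f_A,f_{A'})\le\sqrt{f_Af_{A'}}
=\sup_{x,y}\exp\Big\{Y(x,y)-\tfrac12\Var Y(x,y)-\tfrac14u^2(1-C(x,y))\Big\}.
\]
By \eqref{Eq:doubling}, \eqref{Eq:increments} and Dudley's entropy bound
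\cite[Theorem 1.3.3]{AT}, $\E\sup Y\le\kappa$. Since $\la d(x,y)\ge\la d(p,p')-4$, ({\bf W}1)
follows from \eqref{Eq:increments} and \eqref{Eq:Vitale}. Next, for $\eta>0$ and large $\la$,
({\bf H}1) and \eqref{Eq:comparison} give
\[
H(e^{-\eta}\la\varphi_p(A))\le W^X_\la(A)\le H(e^{\eta}\la\varphi_p(A))
\]
for all $p\in D$ and $A\subset D\cap B(p,R/\la)$. The uniform continuity of $H$ yields ({\bf W}2).

(b) The same computation gives ({\bf W}1), with $Y$ the centered part of $(Z(\la x)+Z(\la y))/2$ and
$\|\la x-\la y\|^\alpha$ in place of $u^2(1-C(x,y))$. Translation invariance gives ({\bf W}2).

(c) Take $f_p(x)=e^{-\la^2d^2(x,p)}$. If $A\subset B(p,R/\la)$, then
\begin{equation}\label{Eq:gauss}
f_A(x)\le\exp\{R^2-\la^2d^2(x,p)/2\}.
\end{equation}
In the setting of ({\bf W}1) this gives
$\sqrt{f_Af_{A'}}\le\exp\{4-\la^2d^2(p,p')/16-\la^2d^2(x,p)/8\}$, and we integrate using
$\Vol(D^{\rho_0}\cap B(p,r))\le\kappa r^N$. For ({\bf W}2), write
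$Z(t)=\sqrt2\langle\xi,t\rangle-\|t\|^2$ with $\xi$ standard normal. Completing the square shows that
\[
H(S)=\pi^{-N/2}\int_{\R^N}e^{-{\rm dist}^2(y,S)}\,dy .
\]
By \eqref{Eq:gauss}, the integral in (c) outside $B(p,R'/\la)$ is uniformly small when $R'$ is
large, and the same holds for this Euclidean integral outside the ball of radius $R'$, with
$S=\la\varphi_p(A)$. Inside $B(p,R'/\la)$ we substitute $y=\la\varphi_p(x)$ and use that the
bi-Lipschitz constant of $\varphi_p$ tends to $1$.
\end{proof}

\begin{lemma}\label{Lem:tools}
Let $W$ and $W'$ be admissible. There are constants $L,\kappa_1\ge1$ such that (a) and (b) hold for
all sufficiently large $\la$, simultaneously for all $A\subset D$.
\begin{itemize}
\item[(a)] If $F\subset D\setminus A^{L/\la}$ is $(L/\la)$-separated, then
$W_\la(A\cup F)\ge W_\la(A)+\frac12\#F$.
\item[(b)] $\kappa_1^{-1}n(A,1/\la)\le W_\la(A)\le\kappa_1n(A,1/\la)$.
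\end{itemize}
Moreover:
\begin{itemize}
\item[(c)] For every $\ep>0$ there are $\delta\in(0,1/4]$ and $\la_\ep$ such that
\[
W'_{\la'}(D\cap A^{\delta/\la})\le(1+\ep)W_\la(A),\qquad A\subset D,\quad\la_\ep\le\la\le\la'\le e^\delta\la .
\]
In particular, $W'_\la(A)/W_\la(A)\to1$ uniformly in nonempty $A\subset D$.
\item[(d)] For fixed disjoint compact $A,A'\subset D$, $W_\la(A\cup A')=W_\la(A)+W_\la(A')+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\kappa_0$ valid for both families. By \eqref{Eq:doubling}, there is a function $\tau(R)$,
decaying faster than any power of $R$, such that
\begin{equation}\label{Eq:tau}
\sum_{i:\ \la d(p,p_i)>R}\kappa_0\exp\{-(\la d(p,p_i))^\alpha/\kappa_0\}\le\tau(R)
\end{equation}
for all $\la$, all $p\in D$ and all $(1/\la)$-separated sets $\{p_i\}\subset D$. Choose such a set
$\{p_1,\dots,p_n\}\subset A$ with $n=n(A,1/\la)$. Then $A$ is the union of the cells
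$A_j=A\cap B(p_j,1/\la)$.

(a) Add the points of $F$ one at a time. Adding $q$ to the current set $S$ increases $W_\la$ by
\[
W_\la(\{q\})-\int\min(f_q,f_S)\,d\nu\ge1-o(1)-2\tau(L).
\]
Here we used ({\bf W}2), and \eqref{Eq:tau} once for the cells of $A$ and once for $F$. Choose $L$
with $\tau(L)\le1/8$.

(b) By ({\bf W}1), $W_\la(A_j)\le\kappa_0$, which gives the upper bound. Part (a), applied to the
empty set, gives $W_\la(A)\ge\frac12n(A,L/\la)$. The lower bound follows by \eqref{Eq:doubling}.

(c) We have $f_A=\sum_j(f_{A_j}-\max_{i<j}f_{A_i})^+$. Delete from the $j$-th maximum the indices
with $d(p_i,p_j)>R/\la$. This increases the $j$-th term by at most the sum of
$\min(f_{A_i},f_{A_j})$ over the deleted indices. Hence, if $S_j$ is the union of the remaining
cells $A_i$, $i<j$, then
\begin{equation}\label{Eq:local}
\Big|W_\la(A)-\sum_{j=1}^n\big[W_\la(S_j\cup A_j)-W_\la(S_j)\big]\Big|\le n\tau(R).
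\end{equation}
Write $\hat S=D\cap S^{\delta/\la}$. For $\delta\le1/4$ we have $\hat A_j\subset B(p_j,2/\la')$. Thus
\eqref{Eq:local} also holds for $W'_{\la'}$, with every set $S$ replaced by $\hat S$.

Let $S$ be $S_j$ or $S_j\cup A_j$. If $S$ is nonempty, then for large $\la$ the sets
$\la\varphi_{p_j}(S)$ and $\la'\varphi_{p_j}(\hat S)$ lie in a ball depending only on $R$, and
their Hausdorff distance is at most $\kappa(R+1)\delta$. Choose $R$ large, then $\delta$ small, then
$\la_\ep$ large. By ({\bf W}2) and the uniform continuity of $H$, we obtain
$|W'_{\la'}(\hat A)-W_\la(A)|\le\ep n/\kappa_1\le\ep W_\la(A)$. The last assertion follows by
exchanging $W$ and $W'$.

(d) The error equals $\int\min(f_A,f_{A'})\,d\nu\le\kappa\la^N\tau(\la d(A,A')/2)$, which tends to $0$.
\end{proof}

The next lemma, a global form of Pickands' lemma, converts statements about $W_\la$ into
statements about probabilities.

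\begin{lemma}\label{Lem:tail}
Assume $({\bf H}1)$ and $({\bf H}2)$. For every admissible $W$ and nonempty compact $E\subset D$,
\[
\P\Big\{\sup_{p\in E}X(p)\ge u\Big\}=W_\la(E)\Psi(u)(1+o(1)),\qquad u\to\infty .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:tools}(c) we may take $W=W^X$. Let $S=\sup_EX$, and let $\Phi$ and $\phi$ be the
standard normal distribution function and density. Define $Q$ and $b$ by
\[
\P\{S>x\}=Q(x)\Psi(x)=\Psi(x-b(x)).
\]
Ehrhard's inequality \cite{Ehrhard} states in particular that $\Phi^{-1}(\P\{S\le x\})$ is concave.
So for large $x$ the function $b$ is finite and convex, $S$ has no atom at $x$, and $0\le b(x)\le x$.

Markov's inequality and Lemma \ref{Lem:tools}(b) give
$\P\{S>x\}\le e^{-x^2/2}W^X_{\la(x)}(E)\le\kappa x^{2N/\alpha}e^{-x^2/2}$. On the other hand,
\[
\Psi(x-b)=\int_x^\infty e^{yb-b^2/2}\phi(y)\,dy\ge e^{xb/2}\Psi(x),\qquad 0\le b\le x.
\]
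Therefore $b(x)=O(x^{-1}\log x)$. Being convex, $b$ is then nonincreasing, and almost everywhere
$|b'(x)|\le2b(x/2)/x$. Consequently $(xb(x))'\to0$, and $\Psi(x)\sim\phi(x)/x$ gives
$Q(x)\sim e^{xb(x)}$. It follows that $Q(u+y)/Q(u)\to1$ for each fixed $y$, and that
$Q(x)/Q(u)\le2e^{|x-u|}$ for $x\ge u/4$ and large $u$. Finally,
\[
W^X_\la(E)=\int_\R ue^{ux-u^2/2}\,\P\{S>x\}\,dx
=O(e^{-u^2/4})+\int_{u/4}^\infty\frac{u\Psi(x)}{\phi(x)}\,Q(x)\,\phi(x-u)\,dx .
\]
The fraction is at most $4$ and tends to $1$ at $x=u+y$. Since $Q\ge1$, dominated convergence gives
$W^X_\la(E)/Q(u)\to1$.
\end{proof}

\section{Locally Isotropic Gaussian Random Fields on Rectifiable Sets}

From now on $W=W^X$. Fix an integer $1\le k\le N$. Let $\cK$ be the class of compact sets
$K\subset D$ contained in some embedded, not necessarily connected, $k$-dimensional $C^1$
submanifold of $M$. Put
\[
\Vol_k(D)=\sup_{K\in\cK}\cH^k(K).
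\]
We call $D$ \emph{$k$-rectifiable} if $\cH^k$-almost all of it is covered by countably many such
submanifolds. In that case $\Vol_k(D)=\cH^k(D)$, by inner regularity and because $\cK$ is closed
under finite disjoint unions. In particular, the notation agrees with \eqref{Eq:Pickands}.

\begin{lemma}\label{Lem:flat}
For every $K\in\cK$, we have $\la^{-k}W_\la(K)\to H_{\alpha,k}\cH^k(K)$ and $\cM^k(K)=\cH^k(K)$.
\end{lemma}

\begin{proof}
First let $A\subset\R^k\subset\R^N$ be compact, with $k$-dimensional Lebesgue measure $|A|$. The set
$\la A$ meets $(\la/R)^k(|A|+o(1))$ cubes of a grid of side $R$ in $\R^k$. Using subadditivity and
letting $R\to\infty$, we get $\limsup\la^{-k}H(\la A)\le H_{\alpha,k}|A|$. Conversely, let
$Q\subset\R^k$ be a cube. Each $t\in Q$ belongs to $A+x$ for a set of $x\in Q-A$ of measure $|A|$, so
\[
|A|\sup_Qe^Z\le\int_{Q-A}\sup_{A+x}e^Z\,dx .
\]
Taking expectations gives $|A|H(Q)\le|Q-A|H(A)$, and letting $Q$ grow gives
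$H(A)\ge H_{\alpha,k}|A|$. Applied to $\la A$, this proves $\la^{-k}H(\la A)\to H_{\alpha,k}|A|$.
Also $\cM^k(A)=|A|$, since $A^r$ lies between $A\times B$ and $(A^r\cap\R^k)\times B$, where $B$ is
the ball of radius $r$ in $\R^{N-k}$.

Now fix $\eta>0$. Each point of $K$ has an open neighborhood $O$ with an $e^\eta$-bi-Lipschitz
chart $\varphi$ that maps $K\cap O$ into $\R^k$. If $O$ is small, ({\bf H}1) and
\eqref{Eq:comparison} give
\[
H(e^{-2\eta}\la\varphi(A))\le W_\la(A)\le H(e^{2\eta}\la\varphi(A)),\qquad A\subset K\cap O.
\]
So for compact $A\subset K\cap O$, the upper and lower limits in both assertions are within a
factor $e^{\kappa\eta}$ of the claimed values, with $\kappa$ depending only on $N$.

Cover $K$ by finitely many closed balls, each inside such an $O$ and with boundary sphere meeting $K$ in
an $\cH^k$-null set. This yields a Borel partition $K=\bigcup_jK_j$ with
$\cH^k(\overline{K_j})=\cH^k(K_j)$. Subadditivity over the sets $\overline{K_j}$ gives the upper
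bounds. For the lower bounds, take compact subsets of the $K_j$ of almost full measure, and use Lemma
\ref{Lem:tools}(d) and the disjointness of their small tubes. Then let $\eta\to0$.
\end{proof}

We can now state the main result of this section. For $K\in\cK$, the part of $D$ left over by $K$ is
measured by
\[
e(K)=\limsup_{r\to0}\,r^k\,n(D\setminus K^r,r).
\]

\begin{theorem}\label{Thm:rect}
Let $D\subset M$ be any nonempty compact set and let $X$ satisfy $({\bf H}1)$ and $({\bf H}2)$. Then
\begin{equation}\label{Eq:liminf}
\liminf_{u\to\infty}\frac{\P\{\sup_{p\in D}X(p)\ge u\}}{c^{k/\alpha}u^{2k/\alpha}\Psi(u)}
\ge H_{\alpha,k}\Vol_k(D).
\end{equation}
If $\Vol_k(D)<\infty$, the following are equivalent:
\begin{itemize}
\item[(i)] the ratio in \eqref{Eq:liminf} converges to $H_{\alpha,k}\Vol_k(D)$;
\item[(ii)] $D$ is $k$-rectifiable, and $\cM^k(D)$ exists and equals $\cH^k(D)$;
\item[(iii)] $\inf_{K\in\cK}e(K)=0$.
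\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{Lem:tail}, the ratio may be replaced by $\la^{-k}W_\la(D)$. Lemma \ref{Lem:flat} and
monotonicity give \eqref{Eq:liminf}. They also show that the lower limit in the definition of
$\cM^k(D)$ is at least $\Vol_k(D)$.

(i)$\Rightarrow$(iii). Lemma \ref{Lem:tools}(a) with $\la=L/r$ gives
$n(D\setminus K^r,r)\le2[W_\la(D)-W_\la(K)]$. Hence
\[
e(K)\le2L^kH_{\alpha,k}\,[\Vol_k(D)-\cH^k(K)],
\]
and the right side has infimum zero.

(ii)$\Rightarrow$(iii). The balls of radius $r/2$ around an $r$-separated subset of $D\setminus K^r$
are disjoint and lie in $D^{r/2}\setminus K^{r/2}$. Comparing volumes,
$e(K)\le\kappa[\cM^k(D)-\cM^k(K)]=\kappa[\Vol_k(D)-\cH^k(K)]$.

(iii)$\Rightarrow$(i). Given $\ep$, take $\delta$ from Lemma \ref{Lem:tools}(c). Splitting $D$ into
its parts inside and outside $K^{\delta/\la}$, we get
\[
W_\la(D)\le(1+\ep)W_\la(K)+\kappa_1n(D\setminus K^{\delta/\la},\delta/\la).
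\]
Thus $\limsup\la^{-k}W_\la(D)\le(1+\ep)H_{\alpha,k}\Vol_k(D)+\kappa_1\delta^{-k}e(K)$. As $\delta$
does not depend on $K$, we may take the infimum over $K$ and then let $\ep\to0$.

(iii)$\Rightarrow$(ii). For $r<t$, the set $D\setminus K^t$ is covered by $n(D\setminus K^r,r)$
balls of radius $r$. Letting $r\to0$ and then $t\to0$ gives $\cH^k(D\setminus K)\le\omega_ke(K)$. So
$D$ is $k$-rectifiable and $\cH^k(D)=\Vol_k(D)$. For $0<\delta<1$, the tube $D^r$ is covered by
$K^{(1+\delta)r}$ together with $n(D\setminus K^{\delta r},\delta r)$ balls of radius $2r$. Therefore
\[
\limsup_{r\to0}\frac{\Vol(D^r)}{\omega_{N-k}r^{N-k}}\le(1+\delta)^{N-k}\Vol_k(D)+\kappa\delta^{-k}e(K).
\]
Take the infimum over $K$ and let $\delta\to0$.
\end{proof}

The density condition in the following corollary is the one used for Minkowski contents in
\cite[Theorem 2.104]{AFP}.

\begin{corollary}\label{Cor:density}
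Assume $({\bf H}1)$, $({\bf H}2)$ and $\cH^k(D)>0$. Then \eqref{Eq:Pickands} holds, with
$\Vol_k(D)=\cH^k(D)<\infty$, in each of the following cases:
\begin{itemize}
\item[(a)] $k=N$;
\item[(b)] $D$ is $k$-rectifiable, and some finite Borel measure $m\ll\cH^k$ on $M$ satisfies
$m(B(p,r))\ge r^k$ for all $p\in D$ and $0<r<r_0$, where $r_0>0$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), $D\in\cK$. In case (b), disjoint balls of radius $r/2$ give
$n(D\setminus K^r,r)(r/2)^k\le m(D^r\setminus K)$, so $e(K)\le2^km(D\setminus K)$. Taking
$K=\emptyset$ shows that $\cH^k(D)<\infty$. By rectifiability, $\cH^k(D\setminus K)$ can be made
arbitrarily small, and then so can $m(D\setminus K)$. Thus (iii) holds.
\end{proof}

\begin{remark}
We comment on the scope of these results.
\begin{itemize}
\item With $m$ a multiple of $\cH^k|_D$, case (b) covers finite unions of bi-Lipschitz images of
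$k$-dimensional cubes, however they intersect. This contains Theorem 3.4 and Corollary 3.5 of
\cite{Cheng}. It also covers connected compact sets with $0<\cH^1(D)<\infty$, which are rectifiable
and satisfy $\cH^1(D\cap B(p,r))\ge r$ for small $r$.
\item Since $g$ need only be continuous, a local structure $1-\|B(p)(q-p)\|^\alpha$ with continuous
non-degenerate matrices $B(p)$ is included by taking $g=B^{\top}B$. For a single exponent, the
positive reach assumption in \cite[Theorem 2.1]{Qiao} is thereby replaced by a necessary and
sufficient condition.
\item Let $S=\{0\}\cup\{1/j:j\ge1\}$. The countable set $S\times S\subset\R^2$ has tube volume of
order $r$. Its union with a disjoint segment is $1$-rectifiable but violates (ii). On this union
\eqref{Eq:Pickands} fails for every field satisfying ({\bf H}1) and ({\bf H}2).
\end{itemize}
\end{remark}

\section{Locally Isotropic Gaussian Random Fields on Fractal Sets}

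\subsection{Self-Conformal Sets}

Let $\Lambda$ be either $(0,\infty)$ or $\varrho^{\Z}=\{\varrho^n:n\in\Z\}$ with $\varrho>1$. An
\emph{$(\eta,r)$-copy} of $T\subset D$ is the image of a map $\psi:T\to D$ such that
\[
e^{-\eta}r\,d(x,y)\le d(\psi(x),\psi(y))\le e^{\eta}r\,d(x,y),\qquad x,y\in T.
\]
The only form of self-similarity that we use is the following.
\begin{itemize}
\item[({\bf H}3).] There is $s>0$ with $0<\cH^s(D)<\infty$. For every $\eta>0$ there is $\rho>0$
with this property: for each compact $T\subset D$ of diameter at most $\rho$, there are
$\ell,r_0>0$ such that every ball $B(p,\ell r)$ with $p\in D$ and $r\in\Lambda\cap(0,r_0)$ contains
an $(\eta,r)$-copy of $T$.
\end{itemize}
Write $\mu=\cH^s|_D$. An $(\eta,r)$-copy $T'$ of $T$ satisfies
\begin{equation}\label{Eq:copy}
\mu(T')\ge e^{-s\eta}r^s\mu(T).
\end{equation}
Part (a) below is an asymptotic version of the equality of Hausdorff measure and Hausdorff content
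on self-similar sets; compare \cite{FF}.

\begin{lemma}\label{Lem:regular}
Assume $({\bf H}3)$.
\begin{itemize}
\item[(a)] For every $\eta>0$, all compact $U\subset D$ of sufficiently small diameter satisfy
$\mu(U)\le e^{3s\eta}\gamma_s(\diam U)^s$.
\item[(b)] There is $\kappa_2$ such that $\kappa_2^{-1}r^s\le\mu(B(p,r))\le\kappa_2r^s$ for $p\in D$
and $0<r\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (a) fails for some $U$ with $\diam U\le\rho$. Then $\mu(U)>0$ and, by \eqref{Eq:copy},
every $(\eta,r)$-copy $U'$ satisfies $\gamma_s(\diam U')^s\le e^{-s\eta}\mu(U')$. For small
$r\in\Lambda$, take a maximal $2\ell r$-separated subset of $D$, with $n$ points. Then
$n\gamma_s(4\ell r)^s\ge\cH^s_{4\ell r}(D)\ge\mu(D)/2$. Place a copy of $U$ in the ball of radius
$\ell r$ around each point. The copies are disjoint, so their union $V$ has $\mu(V)\ge m_0$, where
$m_0>0$ does not depend on $r$. Hence
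\[
\cH^s_{2\ell r}(D)\le e^{-s\eta}\mu(V)+\mu(D\setminus V)\le\mu(D)-(1-e^{-s\eta})m_0 .
\]
Letting $r\to0$ gives a contradiction.

The upper bound in (b) follows from (a). For the lower bound, apply ({\bf H}3) and \eqref{Eq:copy}
with $\eta=1$ to one small set $T$ of positive measure, and note that every positive number is within
a bounded factor of an element of $\Lambda$.
\end{proof}

\begin{theorem}\label{Thm:fractal}
Assume $({\bf H}1)$, $({\bf H}2)$ and $({\bf H}3)$. There is a continuous function
$h:(0,\infty)\to(0,\infty)$, depending on the field only through $\alpha$, such that $h(rt)=h(t)$
for $r\in\Lambda$ and, for every compact $E\subset D$ with $\cH^s(E)>0$,
\[
\P\Big\{\sup_{p\in E}X(p)\ge u\Big\}
=\cH^s(E)\,c^{s/\alpha}\,h\big((cu^2)^{1/\alpha}\big)\,u^{2s/\alpha}\Psi(u)(1+o(1)),\qquad u\to\infty.
\]
In particular, $h$ is a positive constant when $\Lambda=(0,\infty)$.
\end{theorem}

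\begin{proof}
For $t>0$ define
\[
h(t)=\inf_T\ \liminf_{\la\to\infty,\ \la\in t\Lambda}\frac{W_\la(T)}{\la^s\mu(T)},
\]
where $T$ runs over the compact subsets of $D$ of positive measure. This function is
$\Lambda$-invariant. It is positive and finite by Lemmas \ref{Lem:tools}(b) and
\ref{Lem:regular}(b). By Lemma \ref{Lem:tools}(c), it is the same for all fields with the given
$\alpha$. Fix $t$ and write $h=h(t)$. We shall prove that
\begin{equation}\label{Eq:goal}
\limsup_{\la\to\infty,\ \la\in t\Lambda}\la^{-s}W_\la(E)\le h\,\mu(E).
\end{equation}

\emph{Step 1: choice of a tile.} Fix $\ep>0$, take $\delta$ and $\la_\ep$ from Lemma
\ref{Lem:tools}(c) with $W'=W$, and fix $0<\eta\le\delta/3$. Choose $T$ for which the lower limit in
the definition of $h$ is less than $h+\ep$. We can take $T$ of arbitrarily small diameter. Indeed,
$T$ contains finitely many disjoint small compact sets of almost full total measure, and by Lemma
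\ref{Lem:tools}(d) one of them has the same property. So we may assume that ({\bf H}3) applies to
$T$ and $\eta$, with a constant $\ell$, and that $(1-C)/(c\,d^\alpha)$ lies in
$[e^{-\alpha\eta},e^{\alpha\eta}]$ at all positive distances up to $\diam T$. By
\eqref{Eq:comparison} and Lemma \ref{Lem:tools}(c), every $(\eta,r)$-copy $T'$ with $r$ small and
$r\la\ge\la_\ep$ satisfies
\begin{equation}\label{Eq:tile}
W_\la(T')\le W_{e^{3\eta}r\la}(T)\le(1+\ep)W_{r\la}(T).
\end{equation}

Next, cover $T$ by finitely many open sets $O_i$ and choose $\theta>0$ so that
$\sum_i\gamma_s(\diam O_i+2\theta)^s\le e^{s\eta}\mu(T)$. This is possible by the definition of
$\cH^s$ and compactness. If $T'=\psi(T)$, then $(T')^{\theta r}$ is covered by the sets
$(\psi(T\cap O_i))^{\theta r}$, of diameter at most $e^\eta r(\diam O_i+2\theta)$. For small $r$,
Lemma \ref{Lem:regular}(a) and \eqref{Eq:copy} now give
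\begin{equation}\label{Eq:collar}
\mu\big((T')^{\theta r}\big)\le e^{5s\eta}r^s\mu(T)\le e^{6s\eta}\mu(T').
\end{equation}
This estimate takes the place of a separation condition.

\emph{Step 2: tiling.} Choose $\beta>0$ with $\mu(E^{2\beta})\le\mu(E)+\eta$. Put
$a=e^{-s\eta}\mu(T)/(\kappa_2(2\ell)^s)$ and take an integer $m\ge\mu(D)/(a\eta)$. By the choice of
$T$, there are $\la_1>\dots>\la_m\ge\la_\ep$ in $t\Lambda$ such that
\begin{equation}\label{Eq:scales}
W_{\la_j}(T)\le(h+\ep)\la_j^s\mu(T)\quad(j\le m),\qquad\ell\la_{j+1}\le\theta\la_j\quad(j<m).
\end{equation}
All these quantities are now fixed. Let $\la\in t\Lambda$ be large and put $r_j=\la_j/\la\in\Lambda$.

Start with $R_0=D\cap E^\beta$. At stage $j=1,\dots,m$, take a maximal $2\ell r_j$-separated set
$F_j\subset R_{j-1}$, and choose an $(\eta,r_j)$-copy of $T$ in $B(p,\ell r_j)$ for each $p\in F_j$.
Obtain $R_j$ from $R_{j-1}$ by removing $(T')^{\theta r_j}$ for each of these copies $T'$.

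Copies of one stage are disjoint. A point of $F_j$ is at distance greater than
$\theta r_i\ge\ell r_j$ from the copies of any stage $i<j$, so copies of different stages are
disjoint too. Let $V$ be the union of all the copies. For large $\la$, $V\subset E^{2\beta}$.

Since $\mu(R_{j-1})\le\#F_j\,\kappa_2(2\ell r_j)^s$, \eqref{Eq:copy} shows that the copies of stage
$j$ have total measure at least $a\mu(R_{j-1})\ge a\mu(R_m)$. Summing over $j$ gives
$ma\mu(R_m)\le\mu(D)$, so $\mu(R_m)\le\eta$. Together with \eqref{Eq:collar}, this yields
\begin{equation}\label{Eq:rest}
\mu(E^\beta\setminus V)\le\eta+(e^{6s\eta}-1)\mu(D)=:\eta'.
\end{equation}

\emph{Step 3: the upper bound.} Summing \eqref{Eq:tile} over the copies and using \eqref{Eq:scales}
and \eqref{Eq:copy}, we get
\[
W_\la(V)\le(1+\ep)(h+\ep)e^{s\eta}\la^s(\mu(E)+\eta).
\]
The balls of radius $\delta/(2\la)$ around a $(\delta/\la)$-separated subset of
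$E\setminus V^{\delta/\la}$ are disjoint and lie in $E^\beta\setminus V$. By \eqref{Eq:rest}, there
are at most $\kappa_2(2\la/\delta)^s\eta'$ of them. Apply Lemma \ref{Lem:tools}(c) to
$D\cap V^{\delta/\la}$ and Lemma \ref{Lem:tools}(b) to $E\setminus V^{\delta/\la}$. For all large
$\la\in t\Lambda$ we obtain
\[
\la^{-s}W_\la(E)\le(1+\ep)^2(h+\ep)e^{s\eta}(\mu(E)+\eta)+\kappa_1\kappa_2(2/\delta)^s\eta'.
\]
Take the upper limit in $\la$, let $\eta\to0$, and then let $\ep\to0$. This proves \eqref{Eq:goal}.

\emph{Step 4: conclusion.} The matching lower limit is part of the definition of $h$. Hence
$\la^{-s}W_\la(E)\to h(t)\mu(E)$ along $t\Lambda$. By \eqref{Eq:comparison} and Lemma
\ref{Lem:tools}(c), $W_\la(E)\le W_{\la'}(E)\le(1+\ep)W_\la(E)$ for
$\la_\ep\le\la\le\la'\le e^\delta\la$. When $\Lambda=\varrho^\Z$, this shows that $h$ is continuous
and that the convergence is uniform in $t\in[1,\varrho]$. In both cases
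$W_\la(E)\sim\mu(E)h(\la)\la^s$, and Lemma \ref{Lem:tail} completes the proof.
\end{proof}

Call $D$ \emph{self-conformal} if $D=\bigcup_if_i(D)$ for finitely many injective maps $f_i:D\to D$
with Lipschitz constants less than $1$, and there are functions $J_i$ on $D$ and $\zeta>0$ with
\begin{equation}\label{Eq:conformal}
\Big|\log\frac{d(f_i(x),f_i(y))}{d(x,y)}-J_i(x)\Big|\le\kappa\,d^\zeta(x,y),\qquad x\ne y.
\end{equation}
This includes attractors of injective $C^{1+\zeta}$ conformal contractions in $\R^N$ or the sphere,
with $J_i=\log\|f_i'\|$. For a word $w=i_1\cdots i_n$, let $f_w=f_{i_1}\circ\dots\circ f_{i_n}$, and
define $J_w$ by the rule $J_{vw}=J_v\circ f_w+J_w$. Let $x_w$ be the fixed point of $f_w$ and put
$a_w=J_w(x_w)$. We say that $D$ is \emph{non-lattice} if the numbers $a_w$ generate a dense subgroup
of $\R$. We say that $D$ is \emph{lattice self-similar} if the $J_i$ are constants and the numbers
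$e^{J_i}$ generate a group $\varrho^\Z$.

\begin{corollary}\label{Cor:conformal}
Let $D$ be self-conformal with $0<\cH^s(D)<\infty$, $s>0$, and let $X$ satisfy $({\bf H}1)$ and
$({\bf H}2)$. If $D$ is non-lattice, the conclusion of Theorem \ref{Thm:fractal} holds with constant
$h$. If $D$ is lattice self-similar, it holds with $\Lambda=\varrho^\Z$. No separation of the sets
$f_i(D)$ is required.
\end{corollary}

\begin{proof}
We verify ({\bf H}3). The set $D$ has no isolated points, so the $J_i$ are bounded above by a negative
constant. Summing a geometric series in \eqref{Eq:conformal}, and exchanging $x$ and $y$, we find
$\kappa_3$ such that, for all words $w$,
\begin{equation}\label{Eq:distortion}
\Big|\log\frac{d(f_w(x),f_w(y))}{d(x,y)}-J_w(x)\Big|\le\kappa_3d^\zeta(x,y),\qquad
|J_w(x)-J_w(y)|\le\kappa_3d^\zeta(x,y).
\end{equation}
In particular, $|J_{wi}-J_w|\le\Delta$ for some constant $\Delta$, all words $w$ and all letters $i$.
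Fix $\eta>0$, a compact $T$ with $\kappa_3(\diam T)^\zeta\le\eta/4$, and $x\in T$.

In the non-lattice case, choose $w_1,\dots,w_n$ such that every real number is within $\eta/4$ of an
integer combination of the $a_{w_j}$. Put $y=x_{w_1}$. By \eqref{Eq:distortion},
$J_{w^k}-ka_w$ converges uniformly to a continuous function as $k\to\infty$. Hence, for
$z=w_1^{k_1}\cdots w_n^{k_n}$ and $\min_jk_j\to\infty$, the point $f_z(x)$ tends to $y$ and
$J_z(x)-\sum_jk_ja_{w_j}$ tends to a constant. Take finitely many integer combinations that are
$\eta/4$-dense in $[0,\Delta]$, and add one large integer to all their coefficients. This produces a
finite set $\mathcal Z$ of words and a closed interval $I$ of length $\Delta$ with two properties.
Every point of $I$ is within $\eta/2$ of $J_z(x)$ for some $z\in\mathcal Z$, and
$\kappa_3d^\zeta(f_z(x),y)\le\eta/4$ for all $z\in\mathcal Z$.

Given $p\in D$, choose an infinite word such that $p\in f_w(D)$ for all its prefixes $w$. Along these
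prefixes $J_w(y)$ goes from $0$ to $-\infty$ in steps of size at most $\Delta$. So if
$\log r<\min I$, some prefix satisfies $\log r-J_w(y)\in I$. For a suitable $z\in\mathcal Z$ we then
have $|J_{wz}(x)-\log r|\le3\eta/4$. By \eqref{Eq:distortion}, $f_{wz}(T)$ is an $(\eta,r)$-copy of
$T$. It lies in $f_w(D)$, which contains $p$ and has diameter at most
$\kappa e^{J_w(y)}\le\kappa e^{-\min I}r$.

In the lattice case, the constants $J_z$ take all sufficiently negative values in
$(\log\varrho)\Z$. Let $I$ be an interval of length $\Delta$ far enough to the left. For small
$r\in\varrho^\Z$, the preceding paragraph applies with $J_{wz}=\log r$.
\end{proof}

\begin{remark}
The oscillation does occur. Let $D\subset[0,1]$ be the symmetric Cantor set with two pieces of ratio
$1/\varrho$, $\varrho>2$, so that $\varrho^s=2$. By Lemma \ref{Lem:examples}(b),
$\mu(D)h(t)t^s=\lim_n2^{-n}H(t\varrho^nD)$. The set $t\varrho^nD$ consists of $2^n$ translates of $tD$
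with gaps at least $t(\varrho-2)$. Use subadditivity for an upper bound. For a lower bound, keep one
point of each translate and use $\E\min(e^{Z(x)},e^{Z(y)})\le e^{-|x-y|^\alpha/4}$. This gives
\[
1-\sum_{j\ge1}e^{-(jt(\varrho-2))^\alpha/4}\le\mu(D)h(t)t^s\le H([0,t]).
\]
For $t=\varrho^{-1/4}$ and $t=\varrho^{-3/4}$, both bounds tend to $1$ as $\varrho\to\infty$. Thus
$h(\varrho^{-3/4})/h(\varrho^{-1/4})\to\sqrt2$. For each $\alpha$, the function $h$ is therefore not
constant when $\varrho$ is large.
\end{remark}

\subsection{Sets with a Minkowski Content}

Theorem \ref{Thm:rect} raises the question of whether the Minkowski content alone determines the
excursion probability. Part (a) below is the counterpart of the result of \cite{AW} under
({\bf H}1) and ({\bf H}2), together with a converse. Part (b) shows that it is special to $\alpha=2$.
An analogous failure for Laplace eigenvalues was found by Lapidus and Pomerance \cite{LP}.

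\begin{theorem}\label{Thm:Mink}
Let $N\ge1$ and $0<s<N$.
\begin{itemize}
\item[(a)] Assume $({\bf H}1)$ with $\alpha=2$ and $({\bf H}2)$, and let $0<m<\infty$. Then
$\P\{\sup_DX\ge u\}\sim m(c/\pi)^{s/2}u^s\Psi(u)$ if and only if $\cM^s(D)=m$.
\item[(b)] Let $0<\alpha<2$. There are compact sets $D_0,D_1,D_2\subset[0,4]^N$ in Euclidean space
with $\Vol(D_0^r)=\Vol(D_1^r)=\Vol(D_2^r)$ for all $r>0$ and $0<\cM^s(D_i)<\infty$, such that every
field satisfying $({\bf H}1)$ with this $\alpha$ and $({\bf H}2)$ on $[0,4]^N$ has
\[
\liminf_{u\to\infty}\frac{\P\{\sup_{D_1}X\ge u\}}{\P\{\sup_{D_0}X\ge u\}}>1,
\]
while $\P\{\sup_{D_2}X\ge u\}/(u^{2s/\alpha}\Psi(u))$ stays between two positive constants for large
$u$ and has no limit.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemmas \ref{Lem:examples}(c) and \ref{Lem:tail},
\[
\P\Big\{\sup_DX\ge u\Big\}\sim\Psi(u)\,\pi^{-N/2}\la^N\int_{[0,\rho_0]}e^{-\la^2r^2}\,d\Vol(D^r).
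\]
By Karamata's Abelian and Tauberian theorem \cite[Section XIII.5]{Feller}, the integral is asymptotic
to $m\omega_{N-s}\Gamma(1+\frac{N-s}2)\la^{s-N}=m\pi^{(N-s)/2}\la^{s-N}$ if and only if
$\Vol(D^r)\sim m\omega_{N-s}r^{N-s}$.

(b) \emph{Step 1: the sets.} Let $\sigma=s/N$ and $x_j=j^{1-1/\sigma}$ for $j\in\N=\{1,2,\dots\}$.
The gaps $l_j=x_j-x_{j+1}$ decrease, and $l_j\sim(1/\sigma-1)j^{-1/\sigma}$. Let
$y_j=(x_j+x_{j+1})/2$. For $J\subset\N$ put
\[
S_J=\{0\}\cup\{x_j:j\in\N\}\cup\{y_j:j\in J\},\qquad A_J=S_J\cup(3+S_{\N\setminus J}).
\]
Let $K$ be the Cartesian product of $N-1$ copies of $S_\emptyset$ (a point if $N=1$), and let
$D(J)=A_J\times K$.

Whatever $J$ is, $A_J$ is a null set with one gap of length $2$ and, for each $j$, three gaps of
lengths $l_j,l_j/2,l_j/2$. So its $r$-neighborhood in $\R$ has length
\[
2r+\min(2,2r)+\sum_j\big[\min(l_j,2r)+2\min(l_j/2,2r)\big].
\]
This does not depend on $J$, and by Fubini's theorem neither does $\Vol(D(J)^r)$. The displayed length
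is asymptotic to a positive multiple of $r^{1-\sigma}$, and the same is true for $S_\emptyset$. The
integral $\int e^{-\la^2{\rm dist}^2(x,D(J))}dx$ is a product over the coordinates, so Karamata's theorem
gives $0<\cM^s(D(J))<\infty$. Since $n(A,r)$ is comparable to $r^{-N}\Vol(A^r)$, Lemma
\ref{Lem:tools}(b) yields, for large $\la$,
\begin{equation}\label{Eq:orders}
\kappa^{-1}\la^s\le H(\la D(J))\le\kappa\la^s,\qquad H(\la(\{0\}\times K))\le\kappa\la^{s-\sigma}.
\end{equation}

\emph{Step 2: a strict inequality.} Let $J_1$ and $J_2$ be the odd and the even positive integers.
Put $D_0=D(\emptyset)$ and $D_1=D(J_1)$. Let $\xi_0,\xi_1,\xi_2$ be the suprema of $e^Z$ over
$\la(S_\emptyset\times K)$, $\la(S_{J_1}\times K)$ and $\la(S_{J_2}\times K)$. By Lemma
\ref{Lem:tools}(d) and translation invariance,
\begin{equation}\label{Eq:defect}
\begin{split}
H(\la D_1)-H(\la D_0)&=\E[\xi_1+\xi_2-\xi_0-\max(\xi_1,\xi_2)]+o(1)\\
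&=\E[\min(\xi_1,\xi_2)-\xi_0]+o(1).
\end{split}
\end{equation}
The last integrand is nonnegative. We show that its expectation is at least $\kappa^{-1}\la^s$.

Almost surely $Z(t)\to-\infty$ as $\|t\|\to\infty$. Choose $R$ such that, with probability at least
$3/4$, $Z(t)\le-1$ for all $\|t\|\ge R$. Let $n=\lfloor\beta\la^\sigma\rfloor$, with $\beta>0$ so small
that $\la l_{2n+1}\ge2R$ for large $\la$. Consider the pairs of points
\[
a=\la(y_j,x_{i_2},\dots,x_{i_N}),\qquad a'=\la(y_{j+1},x_{i_2},\dots,x_{i_N}),
\]
where $j\in[n,2n]$ is odd and $i_2,\dots,i_N\le2n$. There are at least $\kappa^{-1}\la^s$ pairs. The
vector $v=a'-a$ satisfies $2R\le\|v\|\le\la l_n\le\kappa$. All other points of $\la(S_\N\times K)$ are
at distance at least $R$ from both $a$ and $a'$.

Let $\Omega_v$ be the set of continuous functions $z$ such that $z(v)\ge0$, and $z(t)\le-1$ whenever
$\|t\|\ge R$ and $\|t-v\|\ge R$. Let $G_a$ be the event $\{Z(a+\cdot)-Z(a)\in\Omega_v\}$. These events
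are disjoint, because on $G_a$ the value $Z(a)$ is strictly larger than the value at the first point of
any other pair. On $G_a$ we have $\min(\xi_1,\xi_2)-\xi_0\ge(1-e^{-1})e^{Z(a)}$. Under the measure
$e^{Z(a)}d\P$, the field $Z(a+\cdot)-Z(a)$ has the mean and covariance, hence the law, that $Z$ has
under $\P$; this is the change of measure used in \cite{DY}. Therefore
\begin{equation}\label{Eq:sum}
\E[\min(\xi_1,\xi_2)-\xi_0]\ge(1-e^{-1})\sum_a\P\{Z\in\Omega_v\}.
\end{equation}

Choose $b>0$ such that $\P\{Z(v)\ge-b\}\ge3/4$ for all $v$ in the above bounded range. Fix a smooth
$\chi$ supported in $\{\|t\|<R\}$ with $\chi(0)=b$, and put $\chi_v=\chi(\cdot-v)$. Then
$\P\{Z+\chi_v\in\Omega_v\}\ge1/2$. Because $\alpha<2$, the covariance of $Z$ is a positive multiple of
\[
\int_{\R^N}(e^{i\langle t,\theta\rangle}-1)(e^{-i\langle t',\theta\rangle}-1)\|\theta\|^{-N-\alpha}d\theta .
\]
Since $\chi_v(0)=0$, Fourier inversion gives
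$\chi_v(t)=\int(e^{i\langle t,\theta\rangle}-1)\hat\chi_v(\theta)\,d\theta$. Thus $\chi_v$ belongs to the
Cameron--Martin space of $Z$. Its squared norm is at most
$\kappa_4:=\kappa\int|\hat\chi(\theta)|^2\|\theta\|^{N+\alpha}d\theta$, which does not depend on $v$. The
Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\tfrac12\le\P\{Z+\chi_v\in\Omega_v\}\le e^{\kappa_4/2}\,\P\{Z\in\Omega_v\}^{1/2}.
\]
With \eqref{Eq:defect} and \eqref{Eq:sum}, this proves that, for large $\la$,
\begin{equation}\label{Eq:gap}
H(\la D_1)-H(\la D_0)\ge\kappa^{-1}\la^s .
\end{equation}
The assertion about $D_0$ and $D_1$ follows from \eqref{Eq:orders} and Lemma \ref{Lem:tail}.

\emph{Step 3: a set without a limit.} Identify the subsets of $\N$ with the compact space $\{0,1\}^\N$,
and let $F_\la(J)=\la^{-s}H(\la D(J))$. The set $D(J)$ depends continuously on $J$ in the Hausdorff
distance, so each $F_\la$ is continuous. By \eqref{Eq:orders} and subadditivity, changing $J$ at finitely
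many places changes $F_\la(J)$ by $O(\la^{-\sigma})$. Consequently
\[
\Big\{J:\limsup_{\la\to\infty}F_\la(J)\ge\limsup_{\la\to\infty}F_\la(J_1)\Big\}
\quad\text{and}\quad
\Big\{J:\liminf_{\la\to\infty}F_\la(J)\le\liminf_{\la\to\infty}F_\la(\emptyset)\Big\}
\]
are dense $G_\delta$ sets. By Baire's theorem they have a common element $J$, and by \eqref{Eq:gap},
$F_\la(J)$ does not converge. Take $D_2=D(J)$ and apply \eqref{Eq:orders} and Lemma \ref{Lem:tail}.
\end{proof}

Two questions are not settled here. First, for $\alpha<2$ and a purely unrectifiable set of integer
dimension $k$, we do not know how the function $h$ of Theorem \ref{Thm:fractal} compares with
$H_{\alpha,k}$. Theorem \ref{Thm:rect} concerns $\Vol_k$, which vanishes on such a set, so it does not
exclude a coincidence of the two. Second, for self-conformal sets whose Hausdorff measure vanishes in
their dimension, our results give only the order of the excursion probability, namely
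$n(D,1/\la)\Psi(u)$.

\end{document}
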